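\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\begin{document}
\title{\bf Characterization of all the sets of cycles of Neuronal Recurrence Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which sets of periodic sequences can be the set of \emph{all} the cycles of a neuronal recurrence equation, or of a Caianiello network with a given number of neurons, when the memory length is free. Firstly, for each $P$ we construct one linear delayed feedback with the following property. When it is added to any sufficiently weak, suitably delayed network of memory $P$ that has a $P$-periodic solution, it keeps all these solutions and leaves no other cycle. Secondly, we deduce a local-global principle: a nonempty set of $P$-periodic sequences is the set of all the cycles of a network if and only if it is the solution set of a threshold equation on $\mathbb{Z}/P\mathbb{Z}$. A memory polynomial in $P$ and in the number of neurons then suffices. Thirdly, we obtain the same characterization for the bifurcation diagrams over a bounded set of thresholds, from any initial configuration.
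\end{abstract}

\section{Introduction}

In the model of Caianiello \cite{Caia66,CLR67}, a network of $\nu$ neurons with memory evolves by
\begin{equation}\label{net}
x_i(t)={\bf 1}\Big(\sum_{j=0}^{\nu-1}\sum_{s=1}^{k}a_{ij}(s)\,x_j(t-s)-\theta_i\Big),\qquad 0\le i<\nu,\quad t\ge k,
\end{equation}
where:
\begin{itemize}
\item $x_i(t)\in\{0,1\}$ tells whether neuron $i$ fires at time $t$;
\item the real matrices $a(s)=(a_{ij}(s))$ are the coefficients, and $\theta=(\theta_i)$ is the threshold;
\item $k$ is the memory length, and $x(0),\dots,x(k-1)$ are arbitrary;
\item ${\bf 1}(u)$ is $1$ for $u\ge0$ and $0$ for $u<0$.
\end{itemize}
The case $k=1$ is the McCulloch--Pitts network. The case $\nu=1$ is the neuronal recurrence equation of Caianiello and De Luca \cite{CL66}:
\begin{equation}\label{nre}
x(t)={\bf 1}\Big(\sum_{s=1}^{k}a(s)\,x(t-s)-\theta\Big).
\end{equation}

Caianiello, De Luca and Ricciardi \cite{CLR67} asked how to obtain cycles of a wanted kind while excluding all the others. They gave sufficient conditions by matrix algebra, and Accardi and Aiello \cite{AA72} solved further cases of this global problem of synthesis. To make given sequences into cycles, one only has to solve linear inequalities. The exclusion is the hard part, because it concerns all the $2^{\nu k}$ initial configurations, and a longer memory brings new ones.

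For a single neuron, the cycles have been described in special families. Here are two of them.

\begin{proposition}[\cite{CMG88}]\label{pal}
If $a(s)=a(k+1-s)$ for all $s$, then $k+1$ is a period of every cycle of Equation (\ref{nre}).
\end{proposition}

\begin{proposition}[\cite{EN15}]\label{en}
Let $p_0,\dots,p_{s-1}$ be the primes between $2m$ and $3m$. There is an equation (\ref{nre}) of memory $6m$ whose cycles are the null sequence and the sequences $(10^{p_i-1})^\infty$.
\end{proposition}

Eb\'el\'e and Ndoundam \cite{EN15} proposed to study all the cycles of an equation, and to follow its bifurcations from every initial configuration. We treat the corresponding inverse problems for the whole class (\ref{net}).

\medskip\noindent Concerning the cycles:
\begin{itemize}
\item \cite{CTT92,TT93,NT04} construct long cycles, and \cite{Jos25,MJV26} simulate circuits with one neuron, in each case from prepared initial configurations;
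\item \cite{CMG88,EN15} treat all the initial configurations, for particular coefficients;
\item here we start from {\bf any} network having a cycle of length dividing $P$. Without adding a neuron, we keep exactly its cycles of length dividing $P$ and remove all the others. This characterizes the possible sets of cycles (Theorems \ref{main} and \ref{class}).
\end{itemize}
Concerning the bifurcations:
\begin{itemize}
\item \cite{CG84} treats geometric coefficients, and \cite{Nd12,EN15} treat particular cascades in which the period loses prime factors;
\item here we characterize {\bf all} the diagrams obtained by moving the threshold in a bounded set (Theorem \ref{diag}). For each $P$ we also give one network whose small perturbations produce every possible set of $P$-periodic cycles (Theorem \ref{centre}).
\end{itemize}

Section 2 fixes the definitions and recalls the earlier ideas that we use. Section 3 constructs the feedback and studies its chains of switches. Section 4 characterizes the sets of cycles, Section 5 treats the bifurcations, and Section 6 concludes. All the proofs are in the Appendix.

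\section{Previous Results}

Let $\Cy(a,\theta)$ be the set of the periodic sequences $w:\mathbb{Z}\to\{0,1\}^\nu$ that satisfy Equation (\ref{net}) at every time. It is finite, nonempty and invariant under the shift. Its shift orbits are the \emph{cycles}, and the \emph{length} of a cycle is its least period. Every trajectory coincides with an element of $\Cy(a,\theta)$ after a transient.

A sequence is \emph{$P$-periodic} if $w(t+P)=w(t)$ for all $t$. We write $\Cy_P(a,\theta)$ for the set of the $P$-periodic elements of $\Cy(a,\theta)$. The \emph{folding} of $a$ modulo $P$ is
\[
b(s)=\sum_{s'\equiv s\ ({\rm mod}\ P)}a(s'),\qquad 1\le s\le P.
\]
Grouping equal terms in (\ref{net}) gives the elementary identity
\begin{equation}\label{fold}
\Cy_P(a,\theta)=\Cy_P(b,\theta).
\end{equation}
The right side is the solution set of a threshold equation on $\mathbb{Z}/P\mathbb{Z}$. The identity says nothing about the cycles of other lengths, which both networks may have.

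Multiplying $(b,\theta)$ by a positive number does not change the dynamics. We call $(b,\theta)$ \emph{weak} if $|\theta_i|+\sum_{j,s}|b_{ij}(s)|<1$ for every $i$.

Our proofs are self-contained, but they use four known ideas.
\begin{itemize}
\item A feedback made of differences $x(t-s)-x(t-s-P)$ vanishes on $P$-periodic sequences. This is the principle of the control method of Pyragas \cite{Pyr92}.
\item Geometric weights make a threshold function obey a list of priorities, as in a decision list \cite{Riv87}.
\item Arithmetic conditions on the delays keep different signals apart in one sequence. See the shuffles of \cite{CTT92} and the Sidon sets of \cite{MJV26}.
\item A maximizer of a positive semidefinite quadratic form on the cube is a stable state \cite{Hop82}. We use this only in Theorem \ref{periods}.
\end{itemize}

\section{Chains of switches under a delayed feedback}

Fix $\nu,P\ge1$ and a nonempty set $W$ of $P$-periodic sequences in $\{0,1\}^\nu$. The feedback will try the elements of $W$ one after the other, and will stop as soon as the trajectory reaches a solution.

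We write a trajectory as a single sequence of signs,
\[
X(\nu t+i)=2x_i(t)-1 .
\]
In the same way, $\tilde w$ denotes the sequence of signs that encodes $w\in W$.

\begin{notation}
We put
\begin{align*}
Q&=\nu P, & N&=2Q, & r&=2Q|W|, & T&=2rN,\\
U&=2N^2, & R&=4rNU, & A&=4NR, & \Lambda&=(RT+1)A,\\
H&=N\Lambda, & L&=2(N+1)H, & D&=R/\nu, & k&=L/\nu .
\end{align*}
The numbers $U,R,A,\Lambda,H,L$ are multiples of $N$, and $D$ is a multiple of $P$.
\end{notation}

For $n\ge N$ let $u(n)=\frac12\big(X(n)-X(n-N)\big)$. We call $n$ a \emph{switch} if $u(n)\neq0$; in that case $u(n)=X(n)$. A \emph{cell} is a residue class modulo $N$. Thus a cell keeps its value between two of its switches.

\begin{notation}
Let $(w_q,\rho_q)$, $0\le q<r$, be a list in which each element of $W\times\{0,\dots,Q-1\}$ appears twice in a row. For $z\in\mathbb{Z}$, let $\pi_q(z)$ be the integer in $(\rho_q-\nu,\rho_q]$ congruent to $z$ modulo $\nu$. For $1\le d\le R$ with $j=d\bmod N\ne0$, we put
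\begin{align}
\kappa(d)&=\Big(1+\big|(\lfloor d/U\rfloor\bmod 3r)-2r\big|\Big)\bmod r,\label{kappa}\\
\tau(d)&=2rj+(j\bmod2)\,\kappa(d),\label{tau}\\
y(z,d)&=\tilde w_q(\pi_q(z))\;\tilde w_q(\pi_q(z)+d),\qquad\text{where }q=\kappa(d).\label{y}
\end{align}
Note that $2\le\tau(d)\le T$.
\end{notation}

A \emph{tap} has a lag $\lambda$ and a sign $\gamma=\pm1$. It is \emph{active} at $n$ if $n-\lambda$ is a switch, called its \emph{source}. We use four families of taps.
\begin{enumerate}
\item \emph{Lock taps.} There is one, of sign $+1$, for each positive multiple $\lambda\le H$ of $N$ that is not a multiple of $A$.
\item \emph{Write taps.} There is one for each pair $(d,\ell)$ with $1\le d\le R$, $N\nmid d$ and $1\le\ell\le dT$. Its lag is $\lambda=d+\ell A$. Its sign at $n$ is $-y(n-\lambda,d)$ if $\ell<\tau(d)$, and $y(n-\lambda,d)$ if $\ell\ge\tau(d)$. This sign depends on $n$ only modulo $\nu$.
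\item \emph{Relay taps.} There are two for each index $0\le m\le3r$: one of lag $mU+N+1$ and sign $+1$, and one of lag $mU+2N+1$ and sign $-1$. Their \emph{height} is $m+\frac12$ if $m<3r$, and $+\infty$ if $m=3r$.
\item \emph{Hold taps.} There is one, of sign $+1$, for each positive multiple $\lambda<L$ of $N$. Its \emph{height} is $(L-\lambda)/A$.
\end{enumerate}
We order the taps by priority. The lock taps come first, by increasing lag. The write taps come next, by decreasing $d$. The relay and hold taps come last, together, by decreasing height. Remaining ties are broken in any fixed way. The first active tap in this order is said to \emph{decide}.

Let $(b,\theta)$ be a weak network of memory $P$. For $n=\nu t+i$, the \emph{default value} $g(n)$ is $X(n-R-Q)$ if $X(n-R-Q)\ne X(n-R-N)$. Otherwise it is
\[
g(n)=2\cdot{\bf 1}\Big(\sum_{j}\sum_{s=1}^{P}b_{ij}(s)\,x_j(t-D-s)-\theta_i\Big)-1 .
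\]
In both cases it depends only on the values of $X$ on $[n-R-N,\,n-R-1]$.

\begin{lemma}\label{real}
There are integer matrices $c(1),\dots,c(k)$, independent of $(b,\theta)$ and with zero folding modulo $P$, such that every trajectory of the network
\begin{equation}\label{ctrl}
x(t)={\bf 1}\Big(\sum_{s=1}^{k}c(s)\,x(t-s)+\sum_{s=1}^{P}b(s)\,x(t-D-s)-\theta\Big)
\end{equation}
obeys the following rule for $n\ge L$. If a tap of lag $\lambda$ and sign $\gamma$ decides at $n$, then $X(n)=\gamma\,X(n-\lambda)$. If no tap is active at $n$, then $X(n)=g(n)$.
\end{lemma}

From now on, $X$ is a trajectory of Equation (\ref{ctrl}) from an arbitrary initial configuration. A switch is \emph{spontaneous} if no tap is active at it. It is \emph{induced} if a write or relay tap decides at it, and then the source of this tap is its \emph{parent}.

\begin{lemma}\label{lock}
\begin{itemize}
\item[(a)] If a hold tap decides at $n\ge L$, then $n$ is not a switch.
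\item[(b)] If $L\le n'<n\le n'+H$ are switches of the same cell, then $A$ divides $n-n'$.
\item[(c)] Every switch $n\ge L+H$ is spontaneous or induced.
\end{itemize}
\end{lemma}

Modulo $A$, an induced switch lies slightly after its parent. By Lemma \ref{lock}(b), a short chain of parents therefore cannot visit a cell twice. This forces the activity to pause, whatever the initial configuration.

\begin{lemma}\label{chain}
For every switch $n\ge L+2H$ there is a spontaneous switch in $[n-H,n]$. Moreover, $[L+2H,\,2L+2H)$ contains $H$ consecutive integers none of which is a switch.
\end{lemma}

\section{Characterization of all the cycles}

A \emph{start} is a switch $z\ge L+H$ such that $[z-H,z)$ contains no switch. Given a start $z$, \emph{cell $j$} means the cell of $z+j$, for $0\le j<N$. The next lemma shows that a start rewrites all the cells.

\begin{lemma}\label{cascade}
Let $z$ be a start.
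\begin{itemize}
\item[(a)] Each cell $j$ has a first switch $z+d_j$ in $[z,\infty)$, and $d_j\le4rUj\le R$.
\item[(b)] Put $\tau_0=0$, $\tau_j=\tau(d_j)$ for $j\ge1$, and $e_j=d_j+\tau_jA$. Then $e_j\le\Lambda$, and $z+e_j$ is the last switch of cell $j$ before $z+L$. For $j\ge1$ we have $X(z+e_j)=X(z)\,y(z,d_j)$.
\item[(c)] The first switch in $[z+L,\infty)$, if there is one, is the next start.
\end{itemize}
\end{lemma}

The \emph{pattern} of $z$ is the $N$-periodic sequence $v$ that agrees with $X$ on $[z+\Lambda,z+L)$. We say that $z$ has \emph{class} $q$ if $\kappa(d_j)=q$ for all $1\le j<N$. In that case Lemma \ref{cascade} and Equation (\ref{y}) give
\begin{equation}\label{pattern}
v(z+j)=X(z)\;\tilde w_q(\pi_q(z))\;\tilde w_q(\pi_q(z)+j)\qquad\text{for all }j\in\mathbb{Z}.
\end{equation}
So $v$ encodes a shift of $w_q$ or of its complement.

An $N$-periodic sequence $v$ \emph{violates} the cell of $n$ if the default value at $n$, computed from $v$, differs from $v(n)$.

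\begin{lemma}\label{viol}
An $N$-periodic sequence of signs violates no cell if and only if it encodes an element of $\Cy_P(b,\theta)$. Otherwise it violates at least one of any $Q$ consecutive cells.
\end{lemma}

By Equation (\ref{tau}), the times of the last switches record the position $q$ in the list. The next lemma shows that this record is read correctly, in whichever cell the pattern fails.

\begin{lemma}\label{next}
Let $z$ be a start with pattern $v$. If $v$ violates no cell, there is no switch after $z+\Lambda$. Otherwise, let $h$ be the least index such that $v$ violates cell $h$, and let $o$ be the odd element of $\{h,h+1\}$. Then the next start is $z'=z+e_h+L$, and it has class $(\kappa(d_o)+1)\bmod r$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
Let $\nu,P\ge1$, and let $W$ be a nonempty set of $P$-periodic sequences in $\{0,1\}^\nu$. There are a delay $D$ and integer coefficients $c$ of memory $k=O(|W|^3(\nu P)^{13})$, depending only on $\nu$, $P$ and $W$, with the following property.

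For every weak network $(b,\theta)$ of memory $P$ such that $\Cy_P(b,\theta)$ meets $W$, the set of all the periodic solutions of Equation (\ref{ctrl}) is exactly $\Cy_P(b,\theta)$. Every transient has length $O(\nu P|W|k)$.

In particular, if $W$ consists of all the $P$-periodic sequences, one feedback serves for every weak $(b,\theta)$ with $\Cy_P(b,\theta)\neq\emptyset$.
\end{theorem}

The condition $\Cy_P(b,\theta)\neq\emptyset$ cannot be dropped, since every network has a cycle. Theorem \ref{main} gives the following solution of the inverse problem.

\begin{theorem}\label{class}
For a nonempty set $\Sy$ of $P$-periodic sequences in $\{0,1\}^\nu$, the following are equivalent:
\begin{itemize}
\item[(i)] $\Sy=\Cy(a,\theta)$ for a network of $\nu$ neurons, with any memory length;
\item[(ii)] $\Sy$ is the set of the solutions $w:\mathbb{Z}/P\mathbb{Z}\to\{0,1\}^\nu$ of an equation
\[
w(t)={\bf 1}\Big(\sum_{s=1}^{P}b(s)\,w(t-s)-\theta\Big),\qquad t\in\mathbb{Z}/P\mathbb{Z};
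\]
\item[(iii)] $\Sy=\Cy(a,\theta)$ for a network of $\nu$ neurons with memory $O((\nu P)^{13})$, all of whose transients have length $O((\nu P)^{14})$.
\end{itemize}
Consequently, it is decidable whether a given finite set of periodic sequences is the set of all the periodic solutions of a network (\ref{net}).
\end{theorem}

Thus cycles of lengths dividing $P$ never force a cycle whose length does not divide $P$. They can force other $P$-periodic cycles, so (ii) is a real restriction.

\medskip\noindent{\bf Example.} Take $\nu=1$ and $P=8$, and suppose that $(10)^\infty$ and $(10^7)^\infty$ are solutions. Then
\[
b(2)+b(4)+b(6)+b(8)\ge\theta,\qquad b(s)<\theta\quad(1\le s\le7).
\]
If $\theta>0$, the null sequence is a solution. If $\theta\le0$, then $b(1),\dots,b(7)$ are negative. Hence $b(4)+b(8)\ge\theta$ and $b(s)+b(s+4)<\theta$ for $s=1,2,3$, so that $(1000)^\infty$ is a solution. Therefore no neuron, whatever its memory, has $(10)^\infty$ and $(10^7)^\infty$ as its only cycles.

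\medskip
The obstruction in this example comes from the words. When only the lengths are prescribed, condition (ii) can always be met.

\begin{theorem}\label{periods}
Let $\Pi$ be a nonempty finite set of positive integers, and let $P$ be their least common multiple. There is a neuronal recurrence equation of memory $O(P^{13})$ whose set of cycle lengths is exactly $\Pi$.
\end{theorem}

\section{Characterization of the generalized bifurcations}

Following \cite{EN15}, we consider bifurcations from any initial configuration. The \emph{diagram} of the coefficients $a$ over a set $\Theta$ of thresholds is the family $(\Cy(a,\theta))_{\theta\in\Theta}$. All the cycles in a diagram have length at most $2^{\nu k}$, so they have a common period.

\begin{theorem}\label{diag}
Let $\Theta\subset\mathbb{R}^\nu$ be bounded. For each $\theta\in\Theta$, let $\Sy_\theta$ be a nonempty set of $P$-periodic sequences in $\{0,1\}^\nu$. The following are equivalent:
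\begin{itemize}
\item[(i)] there are coefficients $a$, of any memory length, such that $\Cy(a,\theta)=\Sy_\theta$ for all $\theta\in\Theta$;
\item[(ii)] there are coefficients $b$ of memory $P$ such that $\Cy_P(b,\theta)=\Sy_\theta$ for all $\theta\in\Theta$.
\end{itemize}
\end{theorem}

No cycle is required to persist over $\Theta$. This is where we need a feedback that searches for a solution by itself.

In \cite{Nd12,EN15}, the coefficients are perturbed together with the threshold. In that setting, all the possible sets of $P$-periodic cycles occur near a single point.

\begin{theorem}\label{centre}
For all $\nu,P\ge1$ there is a network $(c,0)$ of $\nu$ neurons with the following property. Let $\Sy$ be any nonempty set of $P$-periodic sequences that satisfies the conditions of Theorem \ref{class}. Then every neighbourhood of $(c,0)$, among the networks of the same memory length, contains a network $(a,\theta)$ with $\Cy(a,\theta)=\Sy$.

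In particular, for any nonempty finite sets $\Pi_1,\dots,\Pi_m$ of positive integers, there is one neuronal recurrence equation that has arbitrarily small perturbations whose sets of cycle lengths are $\Pi_1,\dots,\Pi_m$.
\end{theorem}

\begin{remark}
The feedback used in Theorems \ref{diag} and \ref{centre} has memory exponential in $\nu P$. In all our constructions the coefficients may be exponentially large in the memory length. We have not tried to optimize the exponents.
\end{remark}

\section{Conclusion}

When the memory length is free, the only constraints on the set of all the cycles of a neuron, or of a network, are that it be nonempty and that it be the solution set of a threshold equation modulo a common period. The same holds for the diagrams over bounded sets of thresholds. The criterion is finite, but it is not a closed formula. For instance, we do not know whether every periodic binary word can be the only cycle of a neuron. The least memory that suffices in Theorem \ref{class} also remains to be found.

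\appendix
\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{real}.}
Number the taps $1,2,\dots$ from the last in priority to the first. Let tap $p$ have lag $\lambda_p$ and sign $\gamma_p$. For $n=\nu t+i$ consider
\[
F(n)=\sum_{p}2^p\gamma_p\,u(n-\lambda_p)+\tfrac12\big(X(n-R-Q)-X(n-R-N)\big).
\]
All the lags lie in $[N,L-N]$. So $F(n)$ is an integer combination of differences $x_j(t-s)-x_j(t-s')$ with $1\le s,s'\le k$ and $s\equiv s'\pmod P$. Its coefficients depend on $n$ only through $i$. Writing $F(n)=\sum_{j,s}c_{ij}(s)x_j(t-s)$ defines $c$, and the folding of $c$ is zero.

The remaining part of the argument of ${\bf 1}$ in (\ref{ctrl}) has absolute value less than $1$, because $(b,\theta)$ is weak. If tap $p$ decides, all the other terms together have absolute value less than $(2^p-2)+1+1=2^p$. Hence $X(n)=\gamma_pu(n-\lambda_p)=\gamma_pX(n-\lambda_p)$. If no tap is active, the last term of $F(n)$ prevails when it is nonzero, and this gives $X(n)=g(n)$.
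\qed

\noindent{\bf Proof of Lemma \ref{lock}.}
Suppose that a lock or hold tap decides at $n$, and that its source $n'$ is the latest earlier switch of the cell of $n$. Then $X(n)=X(n')=X(n-N)$, so $n$ is not a switch.

(a) Among the hold taps, shorter lags have priority. So the source of a deciding hold tap is the latest earlier switch of the cell, and the observation applies.

(b) It is enough to treat two consecutive switches of the cell. If $A\nmid n-n'$, the lock tap of lag $n-n'$ decides at $n$. This contradicts the observation.

(c) By (b), no lock tap is active at such a switch. By (a), no hold tap decides at it.
\qed

\noindent{\bf Proof of Lemma \ref{chain}.}
The lag of a write or relay tap is at most $\Lambda$, and it is congruent modulo $A$ to an integer in $[1,R]$.

Suppose that $[n-H,n]$ contains no spontaneous switch. By Lemma \ref{lock}(c) we can take parents $N$ times, and we obtain switches
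\[
n=n_0>n_1>\dots>n_N\ge n-N\Lambda=n-H.
\]
Two of them lie in the same cell. Their difference is congruent modulo $A$ to an integer in $[1,NR]$. As $NR<A$, this contradicts Lemma \ref{lock}(b).

No hold tap is active at a spontaneous switch, so its cell has no earlier switch at distance less than $L$. Hence $[L+2H,2L+2H)$ contains at most $N$ spontaneous switches. Cut this interval into $N+1$ blocks of length $2H$. One block contains no spontaneous switch. By the first part, the second half of this block contains no switch.
\qed

\noindent{\bf Proof of Lemma \ref{cascade}.}
The lock, write and relay taps have lags at most $H$. Since $z$ is a start, those that are active after $z$ have their sources in $[z,\infty)$.

(a) Let $z<n\le z+R$, and suppose that the cell of $n$ has no switch in $[z,n)$. Then:
\begin{quote}
$(*)$ no lock or write tap is active at $n$, and at most one relay tap is. The source of this relay tap is the first switch in $[z,\infty)$ of the cell of $n-1$.
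\end{quote}
Indeed, a lock tap has its source in the cell of $n$, and the write lags exceed $A>R$. The relay lags are distinct and congruent to $1$ modulo $N$. Finally, by Lemma \ref{lock}(b), a cell switches at most once in $[z,z+R]$.

We have $d_0=0$. Let $1\le j<N$, and assume $d_{j-1}\le4rU(j-1)$. The times
\[
n_1=z+d_{j-1}+3rU+N+1,\qquad n_2=n_1+N
\]
lie in cell $j$, and $n_2\le z+4rUj\le z+R$. Suppose that cell $j$ has no switch in $[z,n_2)$. By $(*)$, the two relay taps of infinite height decide at $n_1$ and at $n_2$. They have the same source and opposite signs, so $n_2$ is a switch. In all cases $d_j\le4rUj$.

(b) Write $n(j,\ell)=z+d_j+\ell A$. By Lemma \ref{lock}(b), every switch of cell $j$ in $[z,z+H]$ is of this form, with $\ell\ge0$.

Consider a time $n(j,\ell)\le z+H$ with $\ell\ge1$. No lock tap is active at it, and the hold tap of lag $\ell A$ is active. By Lemma \ref{lock}(a), this time can be a switch only if a write or relay tap is active. Such a tap has lag $d+\ell''A$ with $1\le d\le R$ and $0\le\ell''\le dT$. Its source is a switch $n(j',\ell')$. Since $A>2R$, we get
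\begin{equation}\label{source}
d=d_j-d_{j'},\qquad \ell=\ell'+\ell''\le\ell'+(d_j-d_{j'})T .
\end{equation}
In particular $d_{j'}<d_j$. This is impossible for $j=0$, so cell $0$ has no switch in $(z,z+H]$.

For $j\ge1$ we show, by induction on $d_j$, that the last switch of cell $j$ in $[z,z+H]$ is $n(j,\tau_j)$.
\begin{itemize}
\item Let $1\le\ell\le d_jT$, so that $n(j,\ell)\le z+\Lambda$. The write tap $(d_j,\ell)$ is active at $n(j,\ell)$, with source $z$. By (\ref{source}), every other active write tap has $d<d_j$, because $z$ is the only switch of cell $0$ in $[z,z+H]$. So the tap $(d_j,\ell)$ decides. It gives the value $-X(z)y(z,d_j)$ for $\ell<\tau_j$, and $X(z)y(z,d_j)$ for $\ell\ge\tau_j$. Since $2\le\tau_j\le T$, there is a switch for $\ell=\tau_j$, and none for $\tau_j<\ell\le d_jT$.
\item Let $\ell>d_jT$, and suppose that a write or relay tap is active. If $j'=0$, then $\ell'=0$. If $j'\ne0$, then $d_{j'}\ge1$, and $\ell'\le T$ by induction. In both cases (\ref{source}) gives $\ell\le d_jT$, a contradiction. So there is no switch.
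\end{itemize}
This completes the induction and gives the stated value of $X(z+e_j)$.

We have $e_j\le R+TA\le\Lambda$, so $(z+\Lambda,z+H]$ contains no switch. Since $H\ge2\Lambda$, the first switch after $z+H$ cannot have a parent. It is therefore spontaneous, and it comes at least $L$ after the preceding switch of its cell. By (a), it is not earlier than $z+L$.

(c) This follows from (b) and from $L>\Lambda+H$.
\qed

\noindent{\bf Proof of Lemma \ref{viol}.}
For an $N$-periodic sequence $v$ we have $v(n-R-N)=v(n)$ and $v(n-R-Q)=v(n+Q)$. If $v(n)\ne v(n+Q)$ for some $n$, the cells of $n$ and of $n+Q$ are both violated. Any $Q$ consecutive cells include one of them.

Otherwise $v$ encodes a $P$-periodic sequence. Since $P$ divides $D$, the cell of $\nu t+i$ is violated exactly when this sequence fails the equation of neuron $i$ of $(b,\theta)$ at time $t$. This condition is invariant under translation by $Q$. Both assertions follow.
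\qed

\noindent{\bf Proof of Lemma \ref{next}.}
Throughout, the cells are numbered from $z$. By (\ref{tau}) we have $\tau_{j+1}-\tau_j\ge r+1$. Since $d_j\le R<A$, it follows that $e_0<e_1<\dots<e_{N-1}$.

Let $n\ge z+L$ lie in cell $j$, and suppose that $(z+\Lambda,n)$ contains no switch. Only hold taps can be active at $n$, and one is active exactly when $n<z+e_j+L$. The default value at $n$ is computed from $v$. So $n$ is a switch exactly when $n\ge z+e_j+L$ and $v$ violates cell $j$. This proves the first assertion and the formula for $z'$. Lemma \ref{viol} gives $h+1\le Q\le N-1$, so $d_o$ is defined.

Now let $z'<n\le z'+R$ lie in a cell $j\ne h$ that has no switch in $[z',n)$. Statement $(*)$ applies to the start $z'$. The default value at $n$ reads only times in $(z+\Lambda,z')$, so it is still computed from $v$. The latest switch of cell $j$ is at lag $\lambda=n-z-e_j$. With $m_j=\tau_j-\tau_h$ we have
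\[
\Big|\frac{L-\lambda}{A}-m_j\Big|=\frac{|d_j-d_h-(n-z')|}{A}\le\frac{2R}{A}\le\frac14 .
\]
There are two cases.
\begin{itemize}
\item If $j<h$, then $m_j\le-1$ and no hold tap is active. The default value equals the present value of the cell, since $v$ does not violate cell $j$.
\item If $j>h$, then $m_j\ge1$. A hold tap is active, and the greatest height of an active hold tap is within $\frac14$ of $m_j$.
\end{itemize}
Put $\mu_j=\min(\max(m_j,0),3r)$. In both cases, an active relay tap of index at least $\mu_j$ decides, and without such a tap the cell keeps its value. The two relay taps of index $\mu_j$ have opposite signs, and their lags are shorter than those of greater index. Hence the first switch of cell $j$ after $z'$ follows that of the preceding cell by
\[
\mu_jU+N+1\qquad\text{or}\qquad\mu_jU+2N+1 .
\]
(These times are at most $z'+R$, by the bound in Lemma \ref{cascade}(a).)

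So the cells switch in the order $h,h+1,\dots,N-1,0,\dots,h-1$. By (\ref{tau}):
\begin{itemize}
\item $\mu_{h+1}=2r\pm\kappa(d_o)$, which lies in $[r+1,3r-1]$;
\item for $j\ge h+2$ we have $m_j\ge4r-(r-1)$, so $\mu_j=3r$;
\item for $j<h$ we have $\mu_j=0$.
\end{itemize}
Adding these delays, every cell other than $h$ first switches at a time $z'+d'$ with
\[
d'=\big(2r\pm\kappa(d_o)+3r\alpha\big)U+\beta,
\]
where $\alpha\ge0$ is an integer and $0<\beta\le(N-1)(2N+1)<U$. Equation (\ref{kappa}) now gives $\kappa(d')=(\kappa(d_o)+1)\bmod r$.
\qed

\noindent{\bf Proof of Theorem \ref{main}.}
Take $c$ from Lemma \ref{real}. We have $L=O(r^3N^{10})$ and $r=N|W|$, which gives the bound on $k$. The coefficients of (\ref{ctrl}) fold to $b$ modulo $P$. By (\ref{fold}), every element of $\Cy_P(b,\theta)$ is a solution of (\ref{ctrl}).

Conversely, consider any trajectory. Let $z_1<z_2<\cdots$ be the starts that follow the interval without switches given by Lemma \ref{chain}. If there is a switch after that interval, the first one is $z_1$. We show that there are at most $r+2$ of these starts.

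Suppose that $z_{r+3}$ exists. By Lemma \ref{next}, each of $z_2,z_3,\dots$ has a class, and the class increases by $1$ modulo $r$ from each to the next. Moreover, each of the patterns of $z_1,\dots,z_{r+2}$ violates a cell.

Choose $w\in W\cap\Cy_P(b,\theta)$. If $-\tilde w$ violates a cell, use Lemma \ref{viol} to choose $0\le\rho<Q$ in a violated cell. Otherwise put $\rho=0$. Among $z_2,\dots,z_{r+2}$ there are two consecutive starts $z,z'$ whose classes $q,q+1$ both correspond to the pair $(w,\rho)$.

Put $\pi=\pi_q(z)$. By (\ref{pattern}), the pattern of $z$ is
\[
v(z+j)=\varepsilon\,\tilde w(\pi+j),\qquad \varepsilon=X(z)\tilde w(\pi).
\]
The shift $\pi-z$ is a multiple of $\nu$, so it is a shift in time of the network. Since $v$ violates a cell, we must have $\varepsilon=-1$, and $-\tilde w$ violates the cell of $\rho$. Thus $v$ violates cell $\rho-\pi$, and the index $h$ of Lemma \ref{next} satisfies $0\le h\le\rho-\pi$.

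Now $z'\equiv z+h\pmod N$ and $\pi+h\in(\rho-\nu,\rho]$. Hence $\pi_{q+1}(z')=\pi+h$. As $z'$ is a switch,
\[
X(z')=-v(z+h)=\tilde w(\pi+h).
\]
By (\ref{pattern}), the pattern of $z'$ encodes a shift of $w$. It violates no cell, a contradiction.

By Lemma \ref{cascade}, the trajectory therefore has finitely many switches. Eventually it is $N$-periodic and no tap is active, so it agrees with its default values. By Lemma \ref{viol}, it eventually encodes an element of $\Cy_P(b,\theta)$.

It remains to bound the transient. The value $X(n)$ depends only on $n\bmod\nu$ and on the $L$ preceding values. Hence $L$ consecutive times without a switch are never followed by a switch. So $z_1=O(L)$ if $z_1$ exists, and otherwise all the switches precede $2L+2H$. Consecutive starts $z_i$ differ by at most $L+\Lambda$. The last switch is thus at an index $O(rL)$, that is, at a time $O(rk)$.
\qed

\noindent{\bf Proof of Theorem \ref{class}.}
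If (i) holds, then $\Sy=\Cy_P(a,\theta)$, and (\ref{fold}) gives (ii). If (ii) holds, rescale $(b,\theta)$ to make it weak, choose $w\in\Sy$, and apply Theorem \ref{main} with $W=\{w\}$. This gives (iii), and (iii) implies (i).

For a given nonempty finite set, take a common period $P$. Condition (ii) says that each element of $\Sy$ satisfies all its $\nu P$ inequalities, and that every other $P$-periodic sequence fails one of its own. This is a finite Boolean combination of linear inequalities in $(b,\theta)$ with integer coefficients. Its solvability is decidable by linear programming.
\qed

\noindent{\bf Proof of Theorem \ref{periods}.}
We construct an equation on $\mathbb{Z}/P\mathbb{Z}$ and apply Theorem \ref{class}.

For $d\mid P$, let $\Phi_d$ be the orthogonal projection of $\mathbb{R}^{\mathbb{Z}/P\mathbb{Z}}$ onto the span of the real and imaginary parts of the characters of order exactly $d$. It is a circulant matrix with diagonal entries $\varphi(d)/P$, where $\varphi$ is Euler's function. The $\Phi_d$ sum to the identity, and the image of $\Phi_d$ consists of $d$-periodic sequences. If $Y$ has least period $p$ and $\Phi_dY\ne0$, then $d\mid p$.

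Let $Y_d$ maximize $\|\Phi_dY\|^2$ over $Y\in\{-1,1\}^P$. Changing the sign of the entry $t$ changes this quantity by $4\varphi(d)/P-4Y_d(t)(\Phi_dY_d)(t)$. Hence $Y_d(t)(\Phi_dY_d)(t)>0$ for all $t$. So $Y_d={\rm sign}(\Phi_dY_d)$, and $Y_d$ has least period $d$.

Choose a circulant matrix $K_d$ such that:
\begin{enumerate}
\item ${\rm sign}(K_d\Phi_dY_d)=Y_d$;
\item $\langle Y,K_d\Phi_dY\rangle>0$ for every $Y\in\{-1,1\}^P$ with $\Phi_dY\ne0$;
\item $K_d\Phi_dY$ has no zero entry for any such $Y$.
\end{enumerate}
The first two conditions hold near the identity. The third excludes only finitely many hyperplanes, because $K\mapsto(KZ)(t)$ is a nonzero linear form on the circulant matrices when $Z\neq0$. So $K_d$ exists.

Put $\varepsilon_d=1$ if $d\in\Pi$ and $\varepsilon_d=-1$ otherwise, and let
\[
B=\sum_{d\mid P}\varepsilon_dM^dK_d\Phi_d .
\]
For $M$ large enough, every $Y\in\{-1,1\}^P$ satisfies ${\rm sign}(BY)=\varepsilon_d\,{\rm sign}(K_d\Phi_dY)$, with no zero entry, where $d$ is the largest divisor of $P$ such that $\Phi_dY\ne0$.

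Suppose that $Y={\rm sign}(BY)$. Condition 2 gives $\varepsilon_d=1$. Also $Y$ is $d$-periodic and $\Phi_dY\ne0$, so its least period is $d\in\Pi$. Conversely, condition 1 gives $Y_d={\rm sign}(BY_d)$ for each $d\in\Pi$.

Finally write $(BY)(t)=\sum_{s=1}^Pb(s)Y(t-s)$ and $Y=2w-1$. The equation $Y={\rm sign}(BY)$ becomes that of Theorem \ref{class}(ii), with $\theta=\frac12\sum_sb(s)$.
\qed

\noindent{\bf Proof of Theorem \ref{diag}.}
The folding does not depend on $\theta$, so (\ref{fold}) shows that (i) implies (ii).

Assume (ii). Take $c$ and $D$ from Theorem \ref{main}, with $W$ the set of all the $P$-periodic sequences. Since $\Theta$ is bounded, there is $M>0$ such that $(b/M,\theta/M)$ is weak for every $\theta\in\Theta$. Put $a(s)=Mc(s)+b(s-D)$, where $b$ is extended by zero outside $[1,P]$. After division by $M$, the network $(a,\theta)$ is Equation (\ref{ctrl}) for $(b/M,\theta/M)$. Hence $\Cy(a,\theta)=\Cy_P(b,\theta)=\Sy_\theta$.
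\qed

\noindent{\bf Proof of Theorem \ref{centre}.}
Take the same $c$ and $D$ as in the preceding proof, and write $\Sy=\Cy_P(b,\theta)$. For all small $\eta>0$, the network $(\eta b,\eta\theta)$ is weak. By Theorem \ref{main}, the network with coefficients $c(s)+\eta\,b(s-D)$ and threshold $\eta\theta$ has $\Sy$ as its set of periodic solutions. It tends to $(c,0)$ as $\eta\to0$.

For the last assertion, take $\nu=1$, let $P$ be a common multiple of the elements of $\Pi_1\cup\dots\cup\Pi_m$, and use Theorem \ref{periods}.
\qed

\end{document}
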